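\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\off}{\beta^{\mathrm{off}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Online Linearized LASSO with Second-Order Accuracy\\ in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
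\maketitle

\begin{abstract}
Online sparse regression methods aim at the rate $\widetilde\cO(\sqrt{s/t})$ of the offline LASSO, where $s$ is the sparsity and $t$ the sample size. In dimension $p$, Yang, Yan, Zhu and Sun attained this rate with memory of order at least $p^2$ and an initial batch of order $s^2\log p$. We show that a one-pass method can reproduce the offline estimator itself, up to a second-order error. For sub-Gaussian streams with an unknown, well-conditioned covariance, our estimator stays within $\ell_2$-distance $\widetilde\cO(s/t)$ of the LASSO fitted to all $t$ observations. It therefore inherits the offline error bounds together with their leading constants. The method needs $\cO(p\log^2t)$ memory and time per round, stores no initial batch, and is told neither the sparsity nor the strong convexity constant. We also prove that the order $s/t$ cannot be improved by any one-pass algorithm with $o(p\min\{p,t/\log p\})$ bits of memory. Up to logarithmic factors, this is the size of the data or of their Gram matrix, whichever is smaller.
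\end{abstract}

\section{Introduction}

When a response depends on only a few of many features, the standard estimator is the LASSO \citep{tib}. Given $t$ observations from the model $y_j=x_j^\top\beta^*+\epsilon_j$, with an $s$-sparse $\beta^*\in\R^p$, it is defined by
\begin{equation}\label{eq:off}
\off_t\in\argmin_{\beta\in\R^p}\Big\{\frac1{2t}\sum_{j=1}^t(y_j-x_j^\top\beta)^2+\lambda_t\|\beta\|_1\Big\}.
\end{equation}
In the online problem the observations arrive one at a time and an estimate is due in every round. Solving \eqref{eq:off} directly means keeping the data or their Gram matrix, which takes $p\min\{p,t\}$ numbers.

Yang, Yan, Zhu and Sun \citep{olin} proposed the online linearized LASSO (OLin-LASSO). It takes its curvature from an initial batch of size $t_0$ and linearizes all later losses. Their main theorem gives the $\ell_2$-error $\widetilde\cO(\kappa^{-1}\sqrt{s/t})$ with memory $\cO(pt_0+p^2)$, provided that $t_0\gtrsim\kappa^{-2}s^2\log p$. Here $\kappa$ is a restricted strong convexity (RSC) constant. Three questions remain. (i) Accuracy: a matching rate leaves room for a constant or logarithmic loss, so how close to \eqref{eq:off} can an online estimator really be? (ii) Memory: how much storage does that accuracy require? (iii) Tuning: can the knowledge of $s$ and $\kappa$ be avoided? The last question is posed in \citep{olin}.

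We answer these questions for streams with a well-conditioned covariance. Our estimator $\hat\beta_t$ satisfies
\begin{equation*}
\|\hat\beta_t-\off_t\|_2\le\widetilde\cO\Big(\frac st\Big),\qquad\text{and hence}\qquad
\|\hat\beta_t-\beta^*\|_2\le\underbrace{\|\off_t-\beta^*\|_2}_{\text{offline error}}+\underbrace{\widetilde\cO(s/t)}_{\text{cost of streaming}} .
\end{equation*}
Up to logarithms, the cost of streaming is the square of the statistical rate.

\textbf{Contributions.}
\begin{enumerate}
\item[(i)] We design a linearized scheme that uses $\cO(p\log^2t)$ memory and time per round. It has no initial batch and does not use $s$, $\kappa$ or a bound on $\beta^*$.
\item[(ii)] We prove the bound above along the whole trajectory (Theorem~\ref{thm:main}). At bounded signal-to-noise ratio it holds once $t\gtrsim s\log(pT)$, where $T$ is the horizon. For Gaussian designs it yields the sharp minimax constant $2$ (Corollary~\ref{cor:sharp}).
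\item[(iii)] We prove that every one-pass algorithm with $o(p\min\{p,t/\log p\})$ bits misses $\off_t$ by order $s/t$ on some instance (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}

\textbf{Optimization perspective:}
Several methods attain the rate $\widetilde\cO(\sqrt{s/t})$ in linear memory. Early ones use restarts \citep{anw,gw} or assume irrepresentability \citep{swl}. Multistage mirror descent works with a sample size nearly linear in $s$ \citep{jkt,ibjp} and extends to dependent data \citep{fjl}. Such schemes can be combined with standard adaptation devices. Our main novelty is therefore the accuracy, rather than the small memory or the absence of tuning alone.

In low dimension, one-pass methods are known to match the empirical risk minimizer to first order. Examples are averaging \citep{pj}, streaming variance reduction \citep{fgks} and ROOT-SGD \citep{root}. These results are closest to ours in aim, but they concern smooth objectives and need $t\gg p$.

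Our algorithm combines known components: the surrogate loss of \citep{olin}, which also appears in distributed estimation \citep{wksz,jly}; variance-reduced proximal steps \citep{xz}; recursive gradient corrections \citep{sarah,root}; and hard thresholding with an enlarged support \citep{jtk}. Its dyadic schedule is in the spirit of \citep{bs}.

\textbf{Statistical perspective:}
Since \citep{olin}, Yang and Sun \citep{ys} have obtained the optimal rate by online hard thresholding with $\cO(p^2)$ memory. Shen, Zhang and Zhou \citep{szz} attain it in the long run with $\cO(p)$ memory and dependent data. Gao et al.\ \citep{gpgl} analyze a renewable LASSO without a limit on the number of batches. These papers, like the sparse methods above, bound the distance to $\beta^*$ up to constants or logarithms. We know of no earlier guarantee of order $s/t$ for the distance to the offline LASSO in nearly linear memory.

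Our analysis uses the first-order expansion of regularized estimators due to Bellec and Kuchibhotla \citep{bk}. Memory lower bounds are known for estimating $\beta^*$ \citep{sd} and for detecting correlations \citep{ds}. Ours concerns the approximation of $\off_t$, and it applies when the memory is ample for estimating $\beta^*$.

\section{From Offline to Online}

\textbf{Notation.} Let $\ell_j(\beta)=\frac12(y_j-x_j^\top\beta)^2$. For an interval $B$ of rounds, $\ell_B$, $\hat\Sigma_B$ and $\xi_B$ denote the averages over $j\in B$ of $\ell_j$, $x_jx_j^\top$ and $\epsilon_jx_j$. Thus $\nabla\ell_B(\beta)=\hat\Sigma_B(\beta-\beta^*)-\xi_B$. For $B=\{1,\dots,t\}$ we write $\hat\Sigma_t$ and $\xi_t$. We put $\Sigma=\E[x_jx_j^\top]$. The map $\cS_\mu$ is soft thresholding at level $\mu$. The map $\mathcal H_r$ keeps the $r$ entries of largest magnitude, and is the identity if $r\ge p$. Ties are broken by a fixed rule. A dyadic number is one of $1,2,4,\dots$. Throughout, $\lambda_t=\lambda/\sqrt t$.

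\medskip
We summarize the first $\tau$ observations by a \emph{pair} $(a,G)$. Following \citep{olin}, we call $a\in\R^p$ the root. The vector $G$ approximates the gradient of the average loss at $a$. With a batch $B$ supplying curvature, the linearized objective is
\begin{equation}\label{eq:sur}
F_B(u)=\tfrac12(u-a)^\top\hat\Sigma_B(u-a)+G^\top u+\lambda_\tau\|u\|_1 .
\end{equation}
When the root moves from $a$ to $a'$, OLin-LASSO recomputes $G$ from the stored Gram matrix. We instead add $\hat\Sigma_{B'}(a'-a)$ to $G$, where $B'$ consists of $n$ fresh observations. This product can be accumulated in $\cO(p)$ memory.

The following heuristic, which ignores logarithms, motivates the design. The correction costs about $\sqrt{s/n}\,\|a'-a\|_2$ in accuracy. Near round $t$, the LASSO moves by about $\sqrt{sn}/t$ in $n$ rounds. If we spend $n$ observations to catch up with the motion of the previous $n$ rounds, the cost is $s/t$, whatever $n$ is. We therefore approach round $t$ through blocks of geometrically decreasing length.

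\subsection{Algorithm}

The inputs are $\lambda$ and a noise scale $\sigma$. The covariates are scaled so that $\Sigma\preceq I$. The algorithm has three components.

\textbf{Pilot roots.} Let $\cI_k=(2^k,2^{k+1}]$ for $k\ge0$, and let $b_0=b_1=0$. During $\cI_k$ we compute $g_k=\nabla\ell_{\cI_k}(b_k)$, and we store $(b_k,g_k)$. For $k\geq1$ we also compute $b_{k+1}$ as follows. For each starting point $u\in\{0,b_k\}$ and all dyadic $m\le2^{k-1}$ and $r\le2^k$, iterate
\[
u\leftarrow\mathcal H_r\big(u-\nabla\ell_{B'}(u)\big)
\]
over the consecutive batches $B'$ of size $m$ in the first half of $\cI_k$. Then $b_{k+1}$ is the final iterate with the smallest average loss on the second half.

\textbf{Base pairs.} At time $\tau=2^{k+1}$, let $k_1\le k$ be the smallest index such that $2^{k_1}\ge\lambda^2/\sigma^2$ and $\|b_i-b_k\|_2\le\sigma$ for all $k_1\le i\le k$. Set $k_1=k$ if there is none. The base pair at time $\tau$ is
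\begin{equation}\label{eq:base}
(a,G)=\frac1{\tau-2^{k_1}}\sum_{i=k_1}^k2^i\,(b_i,g_i).
\end{equation}
The base pair at time $1$ is $(0,0)$.

\textbf{Refinement.} This step takes a pair $(a,G)$ at time $\tau$ and the block $B=(\tau,\tau+n]$, with $n$ dyadic. It returns a pair $(a',G')$ at time $\tau+n$. Let $B_1$, $B_2$ and $B_3$ be the first half, the third quarter and the last quarter of $B$.
\begin{enumerate}
\item For each dyadic $m\le n/2$, start from $u=a$ and iterate
\[
u\leftarrow\cS_{\lambda_\tau}\big(u-G-\hat\Sigma_{B'}(u-a)\big)
\]
over the consecutive batches $B'\subset B_1$ of size $m$. Call a final iterate \emph{eligible} if
\begin{equation}\label{eq:elig}
\|u\|_0\le n\sigma^2/\lambda^2\qquad\text{and}\qquad\|u-a\|_2\le\sigma n/\tau .
\end{equation}
\item Let $a'$ minimize $F_{B_2}$ among the eligible iterates. Set $a'=a$ if there is none.
\item Set
\[
G'=\frac{\tau G+n\nabla\ell_B(a)}{\tau+n}+\hat\Sigma_{B_3}(a'-a).
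\]
\end{enumerate}
If $n<4$, we set $a'=a$ and omit the last term of $G'$.

\textbf{Output.} For round $t$, define the checkpoints
\[
q_i=\lfloor(t+1)/2^i\rfloor,\qquad\tau_i=2^i(q_i-1),\qquad0\le i\le\bar\imath,
\]
where $\bar\imath$ is the index with $q_{\bar\imath}\in\{2,3\}$. Then $\tau_{\bar\imath}$ is dyadic. Since $q_{i+1}=\lfloor q_i/2\rfloor$, we have
\begin{equation}\label{eq:sched}
\tau_0=t,\quad\tau_i-\tau_{i+1}\in\{2^i,2^{i+1}\},\quad t-\tau_i<2^{i+1},\quad\tau_{\bar\imath}\ge t/3,\quad t/4\le2^{\bar\imath}\le t .
\end{equation}
Start from the base pair at time $\tau_{\bar\imath}$ and refine it over the blocks $(\tau_{i+1},\tau_i]$ for $i=\bar\imath-1,\dots,0$. The estimator $\hat\beta_t$ is the last root.

\subsection{Memory Efficient Scheduling}

Different rounds share their refinements, so all the $\hat\beta_t$ can be computed in one pass. The pair produced at time $\tau_i$ depends on $t$ only through $(i,q_i)$. When the pair indexed by $(i+1,q)$ is ready, we launch the two refinements that produce $(i,2q)$ and $(i,2q+1)$. Both end by time $2^{i+1}q$, when the next two are launched. Hence at most two refinements are open for each $i$, and none is open before time $2^{i+1}$.

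In round $t$ there are thus $\cO(\log t)$ open refinements, each with $\cO(\log t)$ runs. The pilot has $\cO(\log^2t)$ runs. Each run holds $\cO(1)$ vectors, and no matrix is ever formed. The algorithm therefore stores $\cO(p\log^2t)$ numbers and performs $\cO(p\log^2t)$ operations per round.

\section{Theory}

We work under the following assumption.

\begin{assumption}\label{ass}
The pairs $(x_j,\epsilon_j)$ are independent and identically distributed, with $\E[\epsilon_jx_j]=0$. The sub-Gaussian norms satisfy $\|\epsilon_j\|_{\psi_2}\le\nu\sigma$ and $\|x_j^\top u\|_{\psi_2}\le\nu\|u\|_2$ for all $u$. Moreover $\kappa I\preceq\Sigma\preceq I$ for some $\kappa>0$, and $\beta^*$ is supported in a set $S$ of size $s\ge1$.
\end{assumption}

Fix a horizon $T$ and numbers $\delta,\gamma\in(0,1/2]$, and put
\[
\iota=\log\frac{2pT}\delta,\qquad N=s\iota,\qquad\Gamma=\log\Big(e+\frac{\|\beta^*\|_2}\sigma\Big),\qquad L_t=\Gamma+\log\frac tN .
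\]
We take the regularization parameter to be of the usual order:
\begin{equation}\label{eq:lam}
\gamma\sigma\sqrt\iota\le\lambda\le\gamma^{-1}\sigma\sqrt\iota .
\end{equation}
Assumption~\ref{ass} and \eqref{eq:lam} are in force up to Theorem~\ref{thm:main}. There, $C$ denotes constants that depend only on $(\nu,\kappa,\gamma)$ and may change from line to line.

We compare both $\hat\beta_t$ and $\off_t$ with a LASSO that has the population curvature:
\[
\cP(z,\mu)=\argmin_{u\in\R^p}\Big\{\tfrac12(u-\beta^*)^\top\Sigma(u-\beta^*)-z^\top u+\mu\|u\|_1\Big\},\qquad\bar\beta_t=\cP(\xi_t,\lambda_t).
\]

\begin{defi}
We call $(z,\mu)$ \emph{$\gamma$-admissible} if $z=z^\flat+z^\sharp$ with $\|z^\flat\|_\infty\le(1-\gamma)\mu$ and $\|z^\sharp\|_2\le\mu\sqrt s$. Round $t$ is \emph{regular} if $(\xi_\tau,\lambda_\tau)$ is $\gamma$-admissible at each of its checkpoints $\tau=\tau_0,\dots,\tau_{\bar\imath}$.
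\end{defi}

The familiar condition $\mu\ge2\|z\|_\infty$ implies admissibility. The term $z^\sharp$ also allows the smaller penalties that sharp constants require. On admissible inputs, $\cP$ is sparse and stable.

\begin{lemma}\label{lem:stab}
If $(z,\mu)$ and $(z',\mu')$ are $\gamma/2$-admissible, then $\|\cP(z,\mu)-\beta^*\|_2\le3\mu\sqrt s/\kappa$ and $\|\cP(z,\mu)\|_0\le Cs$. Moreover,
\[
\|\cP(z,\mu)-\cP(z',\mu')\|_2\le C\sqrt s\,\big(\|z-z'\|_\infty+|\mu-\mu'|\big).
\]
\end{lemma}

All proofs are in the appendix. The next result collects the concentration bounds that we need. Write $\phi_B=\sqrt{\iota/|B|}+\iota/|B|$ and $\|v\|_{(s)}=\|v\|_2+\|v\|_1/\sqrt s$.

\begin{prp}\label{prp:conc}
There is an event $\cE$ of probability at least $1-\delta$ on which the following bounds hold, with $C$ depending only on $\nu$. Let $B\subset\{1,\dots,T\}$ be any interval. Let $v$ be any difference of two vectors taken from $\beta^*$ and those that the algorithm holds when $B$ begins. Then
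\begin{equation}\label{eq:conc}
\begin{aligned}
\|(\hat\Sigma_B-\Sigma)v\|_\infty&\le C\phi_B\|v\|_2,&\qquad\|\xi_B\|_\infty&\le C\sigma\phi_B,\\
|v^\top(\hat\Sigma_B-\Sigma)v|&\le C\phi_B\|v\|_2^2,&|v^\top\xi_B|&\le C\sigma\phi_B\|v\|_2 .
\end{aligned}
\end{equation}
In addition, for $N\le t\le T$ and all $u,v\in\R^p$,
\begin{equation}\label{eq:rip}
|u^\top(\hat\Sigma_t-\Sigma)v|\le C\sqrt{N/t}\;\|u\|_{(s)}\|v\|_{(s)} .
\end{equation}
\end{prp}

We first treat the offline estimator. The following lemma is a version of the expansion in \citep{bk}, which we prove for completeness.

\begin{lemma}\label{lem:off}
On $\cE$, for every regular $t\in[CN,T]$, every solution of \eqref{eq:off} satisfies $\|\off_t-\bar\beta_t\|_2\le C\sigma N/t$.
\end{lemma}

We turn to the online estimator. Define the \emph{score} of a pair $(a,G)$ by $z=\Sigma(a-\beta^*)-G$. If $\hat\Sigma_B$ is replaced by $\Sigma$ in \eqref{eq:sur}, the minimizer is $\cP(z,\lambda_\tau)$. So we must keep the score close to $\xi_\tau$ and bring the root close to $\cP(z,\lambda_\tau)$. Base pairs achieve the first goal.

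\begin{prp}\label{prp:base}
On $\cE$, for every dyadic $\tau\in[CN\Gamma^2,T]$, the base pair at time $\tau$ satisfies
\[
\|a-\beta^*\|_2\le C\sigma\sqrt{N/\tau}\qquad\text{and}\qquad\sqrt s\,\|z-\xi_\tau\|_\infty\le C\sigma NL_\tau/\tau .
\]
\end{prp}

Each refinement makes progress on the second goal.

\begin{prp}\label{prp:ref}
Consider a refinement with $\tau+n\le T$ whose input has score $z$. Suppose that $(z,\lambda_\tau)$ is $\gamma/2$-admissible, and put $u^*=\cP(z,\lambda_\tau)$ and $D=\|a-u^*\|_2$. On $\cE$, if
\[
n\ge C\iota\,(s+D^2/\lambda_\tau^2)\qquad\text{and}\qquad2D\le\sigma n/\tau,
\]
then $a'$ satisfies \eqref{eq:elig} and $\|a'-u^*\|_2\le D/4$.
\end{prp}

Applying this result along the checkpoints gives our main theorem.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:lam} hold. With probability at least $1-\delta$, simultaneously for all regular rounds $t\in[Cs\iota\Gamma^2,T]$,
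\begin{equation}\label{eq:main}
\|\hat\beta_t-\off_t\|_2\le C\sigma\,\frac{s\iota}t\Big(\Gamma+\log\frac t{s\iota}\Big),
\end{equation}
and
\begin{equation}\label{eq:first}
\|\hat\beta_t\|_0\le Cs,\qquad\|\hat\beta_t-\beta^*\|_2\le\frac{4\lambda}\kappa\sqrt{\frac st},\qquad\|\hat\beta_t-\beta^*\|_1\le\frac{C\lambda s}{\sqrt t}.
\end{equation}
If $\lambda\ge C_\nu\sigma\sqrt\iota$, where $C_\nu$ depends only on $\nu$, then on the same event every round in this range is regular.
\end{thm}

The right side of \eqref{eq:main} is $o(\sigma\sqrt{s\iota/t})$ whenever $s\iota\Gamma^2=o(t)$. Leading constants therefore carry over from the offline problem, as in the following example.

\begin{crl}\label{cor:sharp}
Let $x_j\sim\mathcal N(0,I_p)$ and $\epsilon_j\sim\mathcal N(0,\sigma^2)$ be independent. Fix $\eta,c\in(0,1)$. Let $p\to\infty$ with $s\le p^{1-c}$, $t\le p^{1/c}$ and $\Gamma^2s\log p=o(t)$. If $\lambda=(1+\eta)\sigma\sqrt{2\log(p/s)}$, then with probability tending to one,
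\[
\|\hat\beta_t-\beta^*\|_2^2\le(1+\eta+o(1))^2\;\frac{2\sigma^2s\log(p/s)}t .
\]
\end{crl}

Su and Cand\`es \citep{sc} showed that $2\sigma^2s\log(p/s)/t$ is the asymptotic minimax squared error over $s$-sparse vectors in this model, for estimators with access to all the data. Our last result shows that the order $s/t$ in \eqref{eq:main} is optimal, even with far more memory.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $x_j\sim\mathcal N(0,I_p)$ and $\epsilon_j\sim\mathcal N(0,\sigma^2)$ be independent. Let $\lambda\ge2\sigma\sqrt{\log p}$, $C\le s\le p$ and $t\ge Cs\lambda^2/\sigma^2$. Consider any randomized one-pass algorithm, with unlimited computation, that keeps
\[
M\le c\,p\min\{p,\ \sigma^2t/\lambda^2\}
\]
bits between rounds. Then there is an $s$-sparse $\beta^*$ with $\|\beta^*\|_2\le\sigma$ for which its output $\tilde\beta_t$ satisfies
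\[
\mathbb P\big(\|\tilde\beta_t-\off_t\|_2>c\,\sigma s/t\big)\ge3/4 .
\]
\end{thm}

\begin{remark}
Compare Theorem~\ref{thm:main} with the main theorem of \citep{olin}. The bounds \eqref{eq:first} recover its conclusions with fewer logarithmic factors, and \eqref{eq:main} has no counterpart there. The memory falls from $\cO(pt_0+p^2)$ to $\cO(p\log^2t)$. The stored batch of order $s^2\log p$ is replaced by a waiting time of order $s\iota\Gamma^2$, which the algorithm need not know.
\end{remark}

\begin{remark}
One of our hypotheses is stronger than its counterpart in \citep{olin}. We assume $\Sigma\succeq\kappa I$, whereas they assume RSC on a cone. A cone condition permits duplicated features, so it does not even make $\off_t$ unique. Our condition concerns only the population matrix and allows $p\gg t$.

The two types of guarantee can be combined. Suppose another online estimator is known to lie within distance $\rho$ of $\off_t$, and project $\hat\beta_t$ onto the ball of radius $\rho$ around it. The projection preserves \eqref{eq:main} under Assumption~\ref{ass}, and it lies within $2\rho$ of $\off_t$ in any case.
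\end{remark}

\begin{remark}
The instances in Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass} with $\kappa=1$ and $\Gamma\le2$. On them, the two theorems differ by a factor of order $\iota\log(t/N)$. Like \citep{olin}, we count real numbers in the upper bound and do not analyze rounding. The lower bound counts bits.
\end{remark}

\section{Conclusion}

We have shown that a linearized online method with nearly linear memory follows the offline LASSO to within $\widetilde\cO(s/t)$, without knowing the sparsity or the strong convexity constant. A one-pass algorithm cannot beat the order $s/t$ unless its memory is nearly as large as the data or their Gram matrix.

Some questions remain. A logarithmic gap separates our bounds, and we have not optimized the dependence on $\kappa$. We also do not know whether \eqref{eq:main} holds in prediction norm under a cone condition alone.

\appendix
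\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}

\vspace{20pt}
\noindent{\bf\LARGE Appendix}

\section{Proof of Results}

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $\beta=\beta^*+h$ be any vector and let $v\in\partial\|\beta\|_1$. For $j\notin S$ we have $v_jh_j=|h_j|$. Admissibility therefore gives
\begin{equation}\label{eq:basic}
(z-\mu v)^\top h\le2\mu\|h_S\|_1-\tfrac\gamma2\mu\|h_{S^c}\|_1+\|z^\sharp\|_2\|h\|_2\le3\mu\sqrt s\,\|h\|_2-\tfrac\gamma2\mu\|h_{S^c}\|_1 .
\end{equation}
For $\beta=\cP(z,\mu)$, the optimality condition is $\Sigma h=z-\mu v$ for some such $v$. Hence $\kappa\|h\|_2\le3\mu\sqrt s$.

If $\beta_j\ne0$, then $|(\Sigma h-z^\sharp)_j|=|z_j^\flat-\mu v_j|\ge\gamma\mu/2$. Since $\|\Sigma h-z^\sharp\|_2\le C\mu\sqrt s$, there are at most $Cs$ such indices.

Finally, let $d=\cP(z,\mu)-\cP(z',\mu')$, and let $v'$ be the subgradient for the second problem. Since $(v-v')^\top d\ge0$,
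\[
\kappa\|d\|_2^2\le(z-z')^\top d-(\mu v-\mu'v')^\top d\le\big(\|z-z'\|_\infty+|\mu-\mu'|\big)\|d\|_1 .
\]
The vector $d$ is $Cs$-sparse, so $\|d\|_1\le C\sqrt s\|d\|_2$. \qed

\subsection{Proofs of Proposition~\ref{prp:conc} and Lemma~\ref{lem:off}}

\begin{proof}[Proof of Proposition~\ref{prp:conc}]
We use Bernstein's inequality in the following form \citep[Sections 2.7 and 2.8]{ver}. With probability at least $1-2e^{-x}$, the average of $n$ independent copies of a product $YY'$ is within
\[
C\|Y\|_{\psi_2}\|Y'\|_{\psi_2}\big(\sqrt{x/n}+x/n\big)
\]
of its mean, where $C$ is absolute.

In \eqref{eq:conc}, the vector $v$ is independent of the data in $B$, so we may condition on it. There are $\cO(pT^2\log^4(2T))$ scalar inequalities. A union bound with $x=C\iota$ proves them all with probability at least $1-\delta/2$.

For \eqref{eq:rip}, take a $1/4$-net of size at most $9^s$ in the unit sphere of each coordinate subspace of dimension $s$. Apply a union bound with $x=CN$ over the at most $T(9p)^{2s}$ choices of $t$ and two net points. This proves \eqref{eq:rip} for $s$-sparse vectors, with Euclidean norms on the right, with probability at least $1-\delta/2$. Any $v$ can be sorted by magnitude and cut into $s$-sparse pieces whose Euclidean norms sum to at most $\|v\|_{(s)}$. Bilinearity then gives the general case.
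\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:off}]
Put $z=\xi_t$, $\mu=\lambda_t$ and $h=\off_t-\beta^*$. Then $\hat\Sigma_th=z-\mu v$ for some $v\in\partial\|\off_t\|_1$. Since $h^\top\hat\Sigma_th\ge0$, inequality \eqref{eq:basic} gives $\|h\|_{(s)}\le C\|h\|_2$. For $t\ge CN$, \eqref{eq:rip} then gives $h^\top\hat\Sigma_th\ge\kappa\|h\|_2^2/2$. By \eqref{eq:basic} again, $\|h\|_2\le6\mu\sqrt s/\kappa$. Thus $w=(\hat\Sigma_t-\Sigma)h$ satisfies
\begin{equation}\label{eq:w}
|u^\top w|\le C\sqrt{N/t}\;\mu\sqrt s\,\|u\|_{(s)}\qquad\text{for all }u .
\end{equation}

Let $J$ index the $s$ entries of $w$ of largest magnitude. For $t\ge CN$, \eqref{eq:w} gives $\|w_J\|_2\le\gamma\mu\sqrt s/2$. So $|w_j|\le\gamma\mu/2$ outside $J$. For $j\in\supp(\off_t)\setminus J$ it follows that
\[
|(\Sigma h-z^\sharp)_j|=|z^\flat_j-\mu v_j-w_j|\ge\gamma\mu/2 .
\]
Hence $\off_t$ is $Cs$-sparse, and so is $d=\off_t-\bar\beta_t$. Subtracting the two optimality conditions gives $\kappa\|d\|_2^2\le-w^\top d$. By \eqref{eq:w} and \eqref{eq:lam}, $\|d\|_2\le C\sqrt{N/t}\,\mu\sqrt s\le C\sigma N/t$.
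\end{proof}

\subsection{Proof of Proposition~\ref{prp:base}}

\textbf{Step 1: one pilot run.} Take the dyadic $r\in[5s/\kappa^2,10s/\kappa^2)$ and a batch size $m\ge CN$. For an iterate $u=\beta^*+h$, \eqref{eq:conc} gives
\[
v:=u-\nabla\ell_{B'}(u)=\beta^*+(I-\Sigma)h+w,\qquad\|w\|_\infty\le C\sqrt{\iota/m}\,(\|h\|_2+\sigma).
\]
Let $J$ be the set of indices kept by $\mathcal H_r$. If $S\setminus J$ is nonempty, then $J\setminus S$ has at least $r-s$ elements, and each of them carries an entry of $v$ at least as large as any on $S\setminus J$. In all cases,
\[
\|v_{S\setminus J}\|_2\le\sqrt{s/(r-s)}\,\|v_{J\setminus S}\|_2\le\tfrac\kappa2\|(v-\beta^*)_{J\cup S}\|_2 .
\]
Since $\mathcal H_r(v)-\beta^*=(v-\beta^*)_{J\cup S}-v_{S\setminus J}$, we obtain
\[
\|\mathcal H_r(v)-\beta^*\|_2\le(1+\tfrac\kappa2)\big((1-\kappa)\|h\|_2+\sqrt{2r}\|w\|_\infty\big)\le(1-\tfrac\kappa4)\|h\|_2+C\sigma\sqrt{N/m}.
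\]

\textbf{Step 2: the pilot roots.} Let $2^k\ge CN$ and let $B$ be the second half of $\cI_k$. For each final iterate $\beta^*+h$, the excess loss on $B$ equals $\frac12h^\top\hat\Sigma_Bh-\xi_B^\top h$. By \eqref{eq:conc}, it lies between
\[
\tfrac\kappa4\|h\|_2^2-C\sigma^2\iota/2^k\qquad\text{and}\qquad\|h\|_2^2+C\sigma^2\iota/2^k .
\]
So the error of the selected iterate is at most $C$ times that of any other, plus $C\sigma\sqrt{\iota/2^k}$.

Write $\Delta_k=\|b_k-\beta^*\|_2$. Apply Step 1 to the runs with $K$ batches, where $K$ is dyadic and $2^k\ge CNK$. This gives
\[
\Delta_{k+1}\le Ce^{-\kappa K/4}\min\{\|\beta^*\|_2,\Delta_k\}+C\sigma\sqrt{NK/2^k}.
\]
Taking $K$ of order $\Gamma$ gives $\Delta_{k+1}\le\sigma/2$ once $2^k\ge CN\Gamma$. Taking $K$ a large constant gives $\Delta_{k+1}\le\Delta_k/4+C\sigma\sqrt{N/2^k}$. Hence there is $k_0$ with $\max\{N,\lambda^2/\sigma^2\}\le2^{k_0}\le CN\Gamma$ such that
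\begin{equation}\label{eq:pilot}
\Delta_k\le\min\big\{\sigma/2,\ C\sigma(4^{k_0-k}+\sqrt{N/2^k})\big\}\qquad\text{whenever }2^{k_0}\le2^k\le T .
\end{equation}

\textbf{Step 3: averaging.} Let $\tau=2^{k+1}\ge CN\Gamma^2$, so that $k\ge k_0$. By \eqref{eq:pilot}, $k_1\le k_0$. By the definition of $k_1$, we have $\Delta_i\le3\sigma/2$ and $2^i\ge\gamma^2\iota$ for $k_1\le i\le k$. Consequently,
\[
\sum_{i=k_1}^k2^i\Delta_i\le C\sigma(N\Gamma+\sqrt{N\tau})\le C\sigma\sqrt{N\tau},\qquad\sum_{i=k_1}^k2^{i/2}\Delta_i\le C\sigma\sqrt N\,L_\tau .
\]
As $\tau-2^{k_1}\ge\tau/2$, the first sum gives the bound on $\|a-\beta^*\|_2$. For the score, \eqref{eq:base} yields
\[
(\tau-2^{k_1})(z-\xi_\tau)=2^{k_1}(\xi_\tau-\xi_{2^{k_1}})-\sum_{i=k_1}^k2^i(\hat\Sigma_{\cI_i}-\Sigma)(b_i-\beta^*).
\]
By \eqref{eq:conc}, the right side has $\ell_\infty$-norm at most
\[
C\sqrt\iota\,\Big(\sigma2^{k_0/2}+\sum_{i=k_1}^k2^{i/2}\Delta_i\Big)\le C\sigma\sqrt{\iota N}\,L_\tau .
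\]
Multiplying by $\sqrt s/(\tau-2^{k_1})$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prp:ref}}

Put $\mu=\lambda_\tau$, $\bar s=s+D^2/\mu^2$ and $\theta=\sqrt\kappa/20$. Let $K\ge2$ be the smallest dyadic number with $(1-\kappa)^{K-1}\le\theta/2$. We follow the run with batch size $m=n/(2K)$. By hypothesis, $m/(\iota\bar s)$ may be taken to exceed any given constant.

\textbf{Step 1: this run converges.} Suppose the current iterate satisfies $\|u-u^*\|_2\le D$, as it does initially. The next iterate is
\[
u^+=\cS_\mu\big(\beta^*+(I-\Sigma)(u-\beta^*)+z-w\big),\qquad w=(\hat\Sigma_{B'}-\Sigma)(u-a).
\]
By \eqref{eq:conc}, $\|w\|_\infty\le CD\sqrt{\iota/m}\le\gamma\mu/4$. So every $j\in\supp(u^+)\setminus S$ satisfies
\[
\big|\big((I-\Sigma)(u-\beta^*)+z^\sharp\big)_j\big|\ge\gamma\mu/4 .
\]
By Lemma~\ref{lem:stab}, the vector on the left has Euclidean norm at most $D+C\mu\sqrt s$. Therefore $J=\supp(u^+)\cup\supp(u^*)$ has at most $C\bar s$ elements, and
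\[
\|w_J\|_2\le CD\sqrt{\iota\bar s/m}\le\kappa\theta D/2 .
\]
The point $u^*$ is a fixed point of the same iteration with $w=0$. Soft thresholding is $1$-Lipschitz in each coordinate, and $u^+-u^*$ is supported on $J$. Hence
\[
\|u^+-u^*\|_2\le(1-\kappa)\|u-u^*\|_2+\kappa\theta D/2 .
\]
By induction, all iterates are within $D$ of $u^*$, and the last two are within $\theta D$. From now on, $u$ and $u^+$ denote these two. The final iterate is eligible, because $\|u^+\|_0\le C\bar s\le n\gamma^2/\iota\le n\sigma^2/\lambda^2$ and $\|u^+-a\|_2\le2D$.

\textbf{Step 2: selection.} Let $F$ be the objective \eqref{eq:sur} with $\Sigma$ in place of $\hat\Sigma_B$. It is $\kappa$-strongly convex, with minimizer $u^*$. The optimality condition for soft thresholding shows that $(I-\Sigma)(u-u^+)-w\in\partial F(u^+)$. By convexity,
\[
F(u^+)-F(u^*)\le\big(\|u-u^+\|_2+\|w_J\|_2\big)\|u^+-u^*\|_2\le3\theta^2D^2 .
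\]
By \eqref{eq:conc}, every final iterate $v$ satisfies $|F_{B_2}(v)-F(v)|\le\frac\kappa{800}\|v-a\|_2^2$. Since $F_{B_2}(a')\le F_{B_2}(u^+)$, the distance $x=\|a'-u^*\|_2$ obeys
\[
\frac\kappa2x^2\le F(a')-F(u^*)\le\frac{3\kappa}{400}D^2+\frac\kappa{800}\big(4D^2+2x^2+2D^2\big).
\]
This implies $x\le D/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work on $\cE$ and fix a regular $t\in[C_0N\Gamma^2,T]$. The constant $C_0$ is chosen last. Put
\[
U=\sigma N/t,\qquad R=\sqrt{t/N},\qquad\rho_i=\sqrt{2^i/N}.
\]
By \eqref{eq:sched}, $\rho_i\le R$ and $\rho_{\bar\imath}\ge R/2$. By \eqref{eq:lam}, $\lambda_{\tau_i}\sqrt s$ is within a constant factor of $UR$. Also, $L_t/R=(\Gamma+2\log R)/R$ can be made arbitrarily small by increasing $C_0$.

Let $a_i$ and $z_i$ be the root and the score at time $\tau_i$. Put $u_i^*=\cP(z_i,\lambda_{\tau_i})$ and
\[
D_i=\|a_i-u_i^*\|_2/U,\qquad E_i=\sqrt s\,\|z_i-\xi_{\tau_i}\|_\infty/U .
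\]
Let $\rho_*\ge2$ be a constant, and let $i_*$ be the least $i$ with $\rho_i\ge\rho_*$. For large $C_0$ we have $i_*<\bar\imath$. We show by downward induction that
\begin{equation}\label{eq:ind}
D_i\le A\rho_i,\qquad E_i\le C_1L_t+C_2(1+2A)(\bar\imath-i),\qquad i_*\le i\le\bar\imath .
\end{equation}
The constants $C_1,C_2,C_3$ below do not depend on $A$, $\rho_*$ or $C_0$. These three are chosen afterwards, in that order.

Since $\bar\imath-i\le\log_2(t/N)$, the second bound in \eqref{eq:ind} makes $E_i$ at most a constant times $L_t$. For large $C_0$ it therefore implies
\begin{equation}\label{eq:adm}
\|z_i-\xi_{\tau_i}\|_\infty\le\gamma\lambda_{\tau_i}/2 .
\end{equation}
In that case $(z_i,\lambda_{\tau_i})$ is $\gamma/2$-admissible and $\|u_i^*-\beta^*\|_2\le CUR$. By \eqref{eq:conc}, we also have $\|z_i\|_\infty\le C\sigma\sqrt{\iota/t}$.

\textbf{Step 1: the base pair.} Proposition~\ref{prp:base} gives $E_{\bar\imath}\le C_1L_t$ and $\|a_{\bar\imath}-\beta^*\|_2\le CUR$. Hence $D_{\bar\imath}\le CR\le A\rho_{\bar\imath}$ for large $A$.

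\textbf{Step 2: long blocks.} Assume \eqref{eq:ind} at $i+1$, where $i\ge i_*$. Write $B=(\tau_{i+1},\tau_i]$ and $n=|B|$, so that $N\rho_i^2\le n\le2N\rho_i^2$. The distance $D=UD_{i+1}$ satisfies
\[
D^2/\lambda_{\tau_{i+1}}^2\le CA^2s,\qquad2D\le4A\rho_iU,
\]
while $\sigma n/\tau_{i+1}\ge\rho_i^2U$. So Proposition~\ref{prp:ref} applies when $\rho_*$ is large in terms of $A$. It gives $\|a_i-u^*_{i+1}\|_2\le D/4$, and hence $\|a_i-a_{i+1}\|_2\le2D$.

The update of $G$ can be rewritten as
\[
z_i=\frac{\tau_{i+1}z_{i+1}+n\xi_B}{\tau_i}-e,\qquad e=\frac n{\tau_i}(\hat\Sigma_B-\Sigma)(a_{i+1}-\beta^*)+(\hat\Sigma_{B_3}-\Sigma)(a_i-a_{i+1}).
\]
By \eqref{eq:conc} and $\rho_i\le R$,
\begin{equation}\label{eq:e}
\frac{\sqrt s\,\|e\|_\infty}U\le C\frac{\rho_i}{R^2}(D_{i+1}+R)+C\frac{D_{i+1}}{\rho_i}\le C_2\Big(1+\frac{D_{i+1}}{\rho_i}\Big).
\end{equation}
Since $z_i-\xi_{\tau_i}=\frac{\tau_{i+1}}{\tau_i}(z_{i+1}-\xi_{\tau_{i+1}})-e$, we get $E_i\le E_{i+1}+C_2(1+2A)$. This proves the second bound in \eqref{eq:ind}, and hence \eqref{eq:adm}, at $i$.

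Next, $z_i-z_{i+1}=\frac n{\tau_i}(\xi_B-z_{i+1})-e$. The first term has $\ell_\infty$-norm at most $C\sigma\sqrt{n\iota}/t$, and $|\lambda_{\tau_i}-\lambda_{\tau_{i+1}}|$ obeys the same bound. Multiplied by $\sqrt s$, this bound is at most $CU\rho_i$. Lemma~\ref{lem:stab} and \eqref{eq:e} now give
\[
D_i\le\frac{\|a_i-u^*_{i+1}\|_2+\|u^*_{i+1}-u_i^*\|_2}U\le\frac{D_{i+1}}4+C_3\Big(\rho_i+\frac{D_{i+1}}{\rho_i}\Big).
\]
If $A\ge4C_3$ and $\rho_*\ge4C_3$, the right side is at most
\[
D_{i+1}/2+C_3\rho_i\le(A/\sqrt2+A/4)\rho_i\le A\rho_i .
\]
This completes the induction.

\textbf{Step 3: short blocks.} Write $\tau=\tau_{i_*}$. By \eqref{eq:sched}, $t-\tau<2^{i_*+1}\le CN$. Since $\xi_t-\xi_\tau=\frac{t-\tau}t(\xi_{(\tau,t]}-\xi_\tau)$, the bounds \eqref{eq:conc} and \eqref{eq:lam} give
\[
\sqrt s\,\big(\|\xi_t-\xi_\tau\|_\infty+|\lambda_t-\lambda_\tau|\big)\le CU .
\]
Together with \eqref{eq:ind} and Lemma~\ref{lem:stab}, this yields $\|a_{i_*}-\bar\beta_t\|_2\le CL_tU$. By \eqref{eq:elig}, the remaining refinements move the root by at most $3\sigma(t-\tau)/t\le CU$ in total. Therefore
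\begin{equation}\label{eq:bar}
\|\hat\beta_t-\bar\beta_t\|_2\le CL_tU .
\end{equation}
Combining this with Lemma~\ref{lem:off} proves \eqref{eq:main}.

\textbf{Step 4: the remaining claims.} The root $a_{i_*}$ satisfies \eqref{eq:elig}. Each later root either equals its predecessor or satisfies \eqref{eq:elig} for its own block. So $\|\hat\beta_t\|_0\le2^{i_*+1}\sigma^2/\lambda^2\le Cs$.

For large $C_0$, the right side of \eqref{eq:bar} is at most $\lambda_t\sqrt s$. Lemma~\ref{lem:stab} then gives the $\ell_2$ bound in \eqref{eq:first}. The $\ell_1$ bound follows by sparsity.

Finally, let $\lambda\ge C_\nu\sigma\sqrt\iota$. By \eqref{eq:conc}, $\|\xi_\tau\|_\infty\le\lambda_\tau/2$ for all $\iota\le\tau\le T$. Thus every round in the stated range is regular. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Take $T=t$ and $\delta=1/p$. Then $\iota$, $\log p$ and $\log(p/s)$ have the same order. Fix $\gamma$ so small that \eqref{eq:lam} holds and $(1-\gamma)(1+\eta)\ge1+\eta/2$.

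Let $\hat\sigma_\tau^2=\tau^{-1}\sum_{j\le\tau}\epsilon_j^2$. With probability tending to one, $\hat\sigma_\tau\le(1+\eta/4)\sigma$ for all $\tau\in[t/3,t]$. Condition on a noise sequence with this property. Then $\xi_\tau\sim\mathcal N(0,\hat\sigma^2_\tau I/\tau)$. A standard normal $Z$ satisfies $\E(|Z|-x)_+^2\le2e^{-x^2/2}$ for $x\ge0$. So, for some $\eta'>0$ that depends only on $\eta$,
\[
\E\|\cS_{(1-\gamma)\lambda_\tau}(\xi_\tau)\|_2^2\le\frac{4\sigma^2p}\tau\Big(\frac sp\Big)^{1+\eta'}\le\frac{4\sigma^2s}\tau\,p^{-c\eta'} .
\]
There are $\cO(\log p)$ checkpoints. By Markov's inequality, with probability tending to one, $\|\cS_{(1-\gamma)\lambda_\tau}(\xi_\tau)\|_2\le\sigma\sqrt{s/\tau}$ at all of them. Taking these vectors as $z^\sharp$ shows that $t$ is regular.

Since $\Sigma=I$, we have $\bar\beta_t=\cS_{\lambda_t}(\beta^*+\xi_t)$. Hence
\[
\|\bar\beta_t-\beta^*\|_2\le\lambda_t\sqrt s+\|(\xi_t)_S\|_2+\|\cS_{\lambda_t}(\xi_t)\|_2=\lambda_t\sqrt s+\cO_P(\sigma\sqrt{s/t}).
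\]
Both $\sigma\sqrt{s/t}$ and the right side of \eqref{eq:bar} are $o(\lambda_t\sqrt s)$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling, assume $\sigma=1$. We show that an accurate algorithm must recall inner products between columns of the early data, although the early data barely reveal which columns will matter. We use the following fact \citep[Section 7.3]{ver}. For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-c'x^2}$, where $c'>0$ is absolute.

Let $k=\lfloor s/2\rfloor$ and $d=\lfloor p/(2k)\rfloor$, so that $kd\ge p/4$. Choose two disjoint groups of $kd$ coordinates, and split each into $k$ cells of size $d$. For $g=1,2$, let $v_g$ have one nonzero entry in each cell of group $g$, equal to $\pm1$. All positions and signs are independent and uniform. Let $S_g=\supp(v_g)$, $S=S_1\cup S_2$ and $v=v_1+v_2$. Set
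\[
\beta^*=\alpha_1v_1+\alpha_2v_2,\qquad\alpha_g=A_g\lambda_t,\qquad n=\lfloor c_0/\alpha_2^2\rfloor .
\]
The absolute constants $A_1\le A_2$ and $c_0$ are fixed below, before the constants $c,C$ of the theorem. With $C$ large, we have $\|\beta^*\|_2\le1$ and $n<t$, and both $k$ and $n/k$ exceed any required constant.

Let $P$ be the joint law of $v$, the data and the coins of the algorithm. We say that the algorithm \emph{succeeds} if $\|\tilde\beta_t-\off_t\|_2\le cs/t$. By averaging over $v$, it suffices to show that $P(\text{success})\le1/4$.

\textbf{Step 1: the offline solution.} We use the primal-dual witness construction of \citep{wain}. Let $\mathbb X$ be the $t\times p$ design matrix. Put
\[
H=\mathbb X_S^\top\mathbb X_S/t,\qquad h=H^{-1}\big((\xi_t)_S-\lambda_tv_S\big).
\]
With probability at least $0.99$, we have $\|H-I\|\le C'\sqrt{k/t}\le1/2$, $\|(\xi_t)_S\|_2\le C'\sqrt{k/t}$ and $\|\epsilon\|_2\le1.1\sqrt t$. Here and below, $C'$ denotes absolute constants. As $\lambda_t\sqrt k\le1$, it follows that $\|h+\lambda_tv_S\|_2\le C'\sqrt{k/t}$.

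Given $v$, the law of $h+\lambda_tv_S$ is invariant under the orthogonal maps of $\R^S$ that fix $v_S$. Its component along $v_S$ has entries of equal magnitude, and its orthogonal component has a uniformly distributed direction. So, outside a further event of probability $0.01$, its $\ell_\infty$-norm is at most $C'\sqrt{(\log k)/t}$. This gives $\|h\|_\infty\le C_1\lambda_t$ for an absolute $C_1\ge1$. Set $A_1=2C_1$. Then $\beta^*_S+h$ has sign vector $v_S$.

Given $v$, the residual $\epsilon-\mathbb X_Sh$ is independent of the columns outside $S$. On the events above, its norm is at most $1.2\sqrt t$. Its inner products with those columns are therefore all smaller than $t\lambda_t$ in magnitude, except with probability $pe^{-\lambda^2/2.88}\le0.01$. The optimality conditions now show that, with probability at least $0.97$, the solution of \eqref{eq:off} is unique and satisfies
\begin{equation}\label{eq:kkt}
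\supp(\off_t)=S,\qquad\|\off_t-\beta^*\|_\infty\le C_1\lambda_t,\qquad\mathbb X_S^\top(y-\mathbb X\off_t)=t\lambda_tv_S .
\end{equation}

\textbf{Step 2: what success implies.} Let $X$ and $Y$ be the first $n$ rows of $\mathbb X$ and $y$. Let $X^{(g)}$ consist of the columns of $X$ in group $g$. Let $u_g$ equal $\tilde\beta_t$ on $S_g$ and zero elsewhere, and put $u=u_1+u_2$. Define
\[
\zeta=Y-Xu_2,\qquad\psi=t\lambda_tv_{S_1}+nu_{S_1}-\sum_{j=n+1}^t(x_j)_{S_1}(y_j-x_j^\top u).
\]
Let $\mathcal A$ be the event that the following four statements hold:
\begin{enumerate}
\item[(a)] $\|X^{(2)}\|^2\le8(n+p)$;
\item[(b)] the singular values of $X_{S_2}$ lie in $[\sqrt n/2,\,2\sqrt n]$;
\item[(c)] $\|u_2-\alpha_2v_2\|_2\le\alpha_2\sqrt k/16$;
\item[(d)] $\|X_{S_1}^\top\zeta-\psi\|_2\le\alpha_2k\sqrt n/32$.
\end{enumerate}
With probability at least $0.98$, (a) and (b) hold and $\|X_{S_1}^\top X_{S_1}-nI\|\le C'\sqrt{nk}$. Suppose also that \eqref{eq:kkt} holds and that the algorithm succeeds. Then $\|u-\off_t\|_2\le cs/t\le\lambda_t\sqrt k$. Hence
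\[
\|u_1\|_2\le4C_1\lambda_t\sqrt k,\qquad\|u_2-\alpha_2v_2\|_2\le2C_1\lambda_t\sqrt k .
\]
This gives (c) for $A_2\ge32C_1$. By \eqref{eq:kkt},
\[
X_{S_1}^\top\zeta-\psi=\mathbb X_{S_1}^\top\mathbb X(\off_t-u)+(X_{S_1}^\top X_{S_1}-nI)u_{S_1}.
\]
The norm of the right side is at most $2cs+C'C_1\lambda_tk\sqrt n$. Fix $A_2$ so that the second term is at most $\alpha_2k\sqrt n/64$. Since $\alpha_2\sqrt n\ge\sqrt{c_0/2}$, the first term obeys the same bound when $c$ is small. This gives (d). Thus
\begin{equation}\label{eq:succ}
P(\text{success})\le P(\mathcal A)+0.05 .
\end{equation}

\textbf{Step 3: removing the early signal.} Let $Q$ be the same law as $P$, except that $Y\sim\mathcal N(0,I_n)$ is independent of $v$, the covariates, the later noise and the coins. Then
\[
\mathrm{KL}(P\|Q)=n\|\beta^*\|_2^2/2\le c_0k .
\]
We prove below that
\begin{equation}\label{eq:Q}
Q(\mathcal A)\le e^{-k/2048}.
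\end{equation}
The data processing inequality gives $P(\mathcal A)\log(1/Q(\mathcal A))\le\mathrm{KL}(P\|Q)+\log2$. With $c_0=1/20480$ and $k$ large, we obtain $P(\mathcal A)\le0.2$. By \eqref{eq:succ}, this proves the theorem.

\textbf{Step 4: reduction to a fixed memory state.} Work under $Q$. Condition on $Y$, the columns of $X$ outside group 1, the later covariates and noise, and the coins. We may assume (a). What remains random is $X^{(1)}$ and $v$, and these are independent.

The memory state after round $n$ is a function of $X^{(1)}$. If the algorithm is continued from a fixed state $\omega$, then $u$, $\zeta$ and $\psi$ are functions of $v$ alone. Let $f_\omega(X^{(1)})$ be the probability over $v$ that (b)--(d) then hold. For any integer $r\ge1$, the conditional probability of $\mathcal A$ is at most
\begin{equation}\label{eq:mom}
\E\max_\omega f_\omega\le\Big(\sum_\omega\E f_\omega^r\Big)^{1/r}\le2^{M/r}\max_\omega\,(\E f_\omega^r)^{1/r}.
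\end{equation}
Put $m=\min\{n,p\}$ and $r=\lceil c_1dm\rceil$, where $c_1$ is a small absolute constant. The moment $\E f_\omega^r$ is the probability that (b)--(d) hold for each of $r$ independent copies of $v$, with the same $X^{(1)}$.

Reveal the copies one at a time, each together with its vector $X_{S_1}^\top\zeta$. We claim that, given the earlier copies, each copy satisfies (b)--(d) with probability at most $3e^{-k/1024}$. Then \eqref{eq:mom} is at most $3\cdot2^{M/r}e^{-k/1024}$. We have $rk\ge c_1pm/4$, and $m$ is at least a constant times $\min\{p,t/\lambda^2\}$. So \eqref{eq:Q} follows when $c$ is small and $k$ is large.

\textbf{Step 5: proof of the claim.} For $j$ in group 1, consider the earlier copies in which $j\in S_1$. Let $\Pi_j$ project onto the span of $Y$ and their vectors $\zeta$. Given the earlier copies and the new $v$, the variables $X_j^\top\zeta$ with $j\in S_1$ are independent and Gaussian. Their standard deviations are at least
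\[
\|(I-\Pi_j)\zeta\|_2=\|(I-\Pi_j)Xu_2\|_2 .
\]

Call $j$ \emph{light} if it occurred in at most $8r/d$ earlier copies. At least $7/8$ of each cell is light. By Hoeffding's inequality, $S_1$ contains at least $k/2$ light indices, except with probability $e^{-k/4}$. Fix such a $v_1$. Let $\bar\Pi$ be the average of $\Pi_j$ over the light $j\in S_1$, and put
\[
W=(X^{(2)})^\top\bar\Pi X^{(2)}/(4n).
\]
By (a) and the inequality $(n+p)/n\le2p/m\le8kd/m$,
\[
\tr W\le\frac{16kd}m\Big(\frac{8r}d+1\Big)\le\frac{kd}{1024}
\]
when $c_1$ is small and $m$ is large.

Let $\varsigma$ be a vector of independent signs, $g$ a standard Gaussian vector, and $0\preceq V\preceq I$. Then
\[
\E e^{\varsigma^\top V\varsigma/4}=\E e^{\varsigma^\top V^{1/2}g/\sqrt2}\le\E e^{g^\top Vg/4}=\det(I-V/2)^{-1/2}\le e^{\tr V/2}\le\prod_j(1+V_{jj}).
\]
Statement (b) depends only on $S_2$, and it implies $W_{S_2S_2}\preceq I$. We regard $v_2$ as a vector indexed by group 2. Averaging first over its signs and then over its positions gives
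\[
\E\big[\mathbf 1_{\mathrm{(b)}}\,e^{v_2^\top Wv_2/4}\big]\le\E\prod_{j\in S_2}(1+W_{jj})\le e^{\tr W/d}\le e^{k/1024}.
\]
So the probability that (b) holds and $v_2^\top Wv_2>k/128$ is at most $e^{-k/1024}$.

Now fix a $v_2$ such that (b) and (c) hold and $v_2^\top Wv_2\le k/128$. The average of $\|\Pi_jXv_2\|_2^2$ over the light $j\in S_1$ is at most $nk/32$. Hence $k'\ge k/4$ indices $j\in S_1$ satisfy $\|\Pi_jXv_2\|_2\le\sqrt{nk}/4$. For each of them, (b) and (c) give
\[
\|(I-\Pi_j)Xu_2\|_2\ge\alpha_2\Big(\frac{\sqrt{nk}}2-\frac{\sqrt{nk}}4\Big)-2\sqrt n\,\frac{\alpha_2\sqrt k}{16}=\frac{\alpha_2\sqrt{nk}}8 .
\]
The radius in (d) is at most $\sqrt{k'}/2$ times this lower bound. The Gaussian measure of a ball is largest when the ball is centered at the mean. So (d) has conditional probability at most
\[
\mathbb P(\chi^2_{k'}\le k'/4)\le(e^{3/4}/4)^{k'/2}\le e^{-k/16}.
\]
The three probabilities $e^{-k/4}$, $e^{-k/1024}$ and $e^{-k/16}$ sum to at most $3e^{-k/1024}$. This proves the claim, and with it the theorem. \qed

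\end{document}
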